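# The Exact Utilization Threshold of Deficit Round-Robin Networks with Feed-Forward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-sensitive network with Deficit Round-Robin (DRR), the service of one class depends on the burstiness of the others. Dependency loops therefore remain even when no class has a cycle of its own. We ask whether these loops can cause instability, for token-bucket sources and FIFO service within each class, and give an exact answer in the worst case over topologies. Assume that all ports use the quanta $Q_1\ge\dots\ge Q_n$. Then class $k$ has bounded delay in every network with feed-forward classes and utilization at most $u$ if and only if $u\le\min_{j\le k}Q_j/(Q_j+\dots+Q_n)$. With equal quanta the threshold is $1/n$. Above it, backlog can grow linearly in time even if every class is a tandem, all links have the same rate, and every flow has a burst of one packet. The formula follows from a necessary and sufficient criterion that allows port-dependent quanta and per-class load budgets. The criterion also explains infinite outputs of the TFA-DRR method, run to convergence without line shaping on feed-forward classes. They occur exactly when some network built from copies of the same ports, with feed-forward classes that visit them in a compatible order, is unstable.

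## I. Introduction

Deficit Round-Robin (DRR) [1] divides a link among backlogged queues in proportion to their *quanta*. In time-sensitive networks there is one queue per class, and the flows of a class share it first in, first out (FIFO). A class can use capacity that the others leave idle, so its rate may exceed its nominal share. Its delay then depends on how bursty the other classes are [2], [3].

Tabatabaee, Bouillard and Le Boudec [4] give two methods, TFA-DRR and PLP-DRR, that bound delays in such networks. They associate a graph $\mathcal G_c$ with every class $c$ and meet two kinds of loops. The first kind is a cycle in some $\mathcal G_c$. It can cause instability at arbitrarily small utilization, as Andrews showed for FIFO networks [5], and it can be avoided by routing [6]. The second kind passes through the schedulers: bursts of one class reduce the service of another, whose bursts in turn reduce the service of the first. The methods of [4] treat these loops by iteration. When the result is infinite, they do not tell whether the network is unstable.

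This raises the following question. *If every $\mathcal G_c$ is acyclic, can DRR alone make the network unstable, and from what utilization on?* With a fixed priority order among classes the answer would be no, since the classes could be analyzed one after the other. We show that with DRR the answer is yes, and we find the threshold.

The closest earlier work concerns Generalized Processor Sharing (GPS), the fluid counterpart of DRR. Parekh and Gallager introduced feasible orderings at a single node [7]. They proved stability of networks with one session per queue when the weights treat sessions consistently across nodes [8]. The single-node argument was developed further in [9], [10], [3]. The sufficiency half of our criterion adapts these ideas, and we claim little novelty for it.

On the negative side, Ajmone Marsan et al. [11] study underload instabilities caused by priority and GPS schedulers, and Andrews and Zhang [12] show that GPS can be unstable with temporary sessions. To our knowledge, no earlier work gives a necessary condition that matches the sufficient one, or an exact threshold for given quanta. Our main contribution is this converse. Its proof borrows two familiar ideas: geometrically growing oscillations [13], and building a burst by holding a flow behind other traffic in FIFO queues [14]. It combines them with a property of DRR: a burst keeps its guaranteed rate at every port, so a single burst can slow down arbitrarily many ports at once.

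Our contributions, all for networks in which every $\mathcal G_c$ is acyclic, are as follows.

- We describe a family of networks by a *template*, which lists the allowed port configurations and the order in which each class may visit them. A finite iteration computes its *core*. A class is stable in all networks of the family if and only if it does not appear in the core (Theorems 1 and 2).
- When all ports use the same quanta, we obtain the utilization threshold of every class in closed form. Tandem classes already attain it (Theorem 3).
- We characterize the infinite outputs of TFA-DRR without line shaping (Corollary 1).
- For common quanta, we give two design rules that are safe up to full utilization: sink-tree classes, and network-wide per-class budgets (Corollary 2).

Section II gives the model and Section III the background. Section IV states the results, and Section V describes the unstable network. Proofs are in Section VI, numerical values in Section VII, and Section VIII concludes.

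## II. System Model

### A. Deficit Round-Robin Scheduling

There are $n$ classes and a finite set $\mathcal V$ of output ports. Port $v$ has one FIFO queue per class, with quantum $Q^v_c>0$ for class $c$. The scheduler visits the non-empty queues cyclically. A visit adds the quantum to the queue's credit and transmits packets as long as the credit covers them. A queue that empties loses its credit. Packets that arrive at time $t$ are enqueued before any decision made at time $t$.

Port $v$ offers the aggregate of its classes the strict service curve $\beta_{R^v,T^v}$, where $\beta_{R,T}(t)=R[t-T]^+$. That is, it serves at least $\beta_{R^v,T^v}(t)$ data in any backlogged interval of length $t$. Our unstable networks use only work-conserving links of constant rate.

### B. Network Model and Resulting Graphs

There are finitely many flows. Flow $f$ has a class and a fixed path without repeated ports. Its source has the token-bucket arrival curve $\gamma_{r_f,b_f}$ with $r_f>0$: it emits at most $b_f+r_ft$ data in any interval of length $t$. Packets have size at most $L$. A packet joins its first port when it is emitted, and joins each later port a constant time $\ell\ge0$ after the end of its previous transmission. The network is initially empty.

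Let $r^v_c$ be the total rate of the class-$c$ flows at $v$. The *utilization* of the network is $\max_v\sum_c r_c^v/R^v$.

As in [4], the vertices of $\mathcal G_c$ are the ports used by class $c$, and $(v,v')$ is an edge if a class-$c$ flow visits $v'$ right after $v$. The network is *per-class feed-forward* if every $\mathcal G_c$ is acyclic. The union of these graphs may have cycles. Class $c$ is a *tandem* if $\mathcal G_c$ is a directed path. It is *stable* if the end-to-end delays of its packets are bounded uniformly over all trajectories.

## III. Network Calculus Background

We use two standard facts [15]. A FIFO queue with arrival curve $\gamma_{r,b}$ and strict service curve $\beta_{R,T}$, where $R\ge r$, has delay at most $T+b/R$. A flow that has been delayed by at most $d$ since its source has arrival curve $\gamma_{r_f,b_f+r_fd}$.

### A. Fairness of DRR

Let $D_j(s,t)$ be the amount of class-$j$ data served by a port between $s$ and $t$. If class $c$ is backlogged throughout $(s,t)$, then for every $j$,

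$$\frac{D_j(s,t)}{Q_j}\le\frac{D_c(s,t)}{Q_c}+\kappa,\tag{1}$$

where $\kappa$ depends only on the quanta and on $L$ [1], [2, Eqs. (7) and (11)]. This is the only property of the DRR algorithm that our proofs use.

### B. TFA-DRR

The service curve that TFA-DRR [4] assigns to class $c$ at port $v$ is a maximum of rate-latency functions, two for every set $\bar J$ of other classes. The larger of the two rates for $\bar J$ is

$$\frac{Q^v_c}{\sum_{j\notin\bar J}Q^v_j}\Big(R^v-\sum_{j\in\bar J}r^v_j\Big).\tag{2}$$

Both latencies are finite exactly when finite output burstiness bounds are known at $v$ for all classes in $\bar J$.

The method starts with $\bar J=\emptyset$. It then alternates between Total Flow Analysis (TFA), which propagates delay and burstiness bounds along each $\mathcal G_c$, and an update of the service curves. We consider the version that uses token-bucket arrival curves without line shaping, with all loops run to convergence.

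## IV. Stability of Networks with Feed-Forward Classes

### A. Templates and Their Core

A *template* consists of:

- a finite set $\mathcal P$ of *profiles*, where profile $p$ has quanta $Q^p_c>0$ and budgets $\rho^p_c\ge0$ with $\sum_c\rho^p_c\le1$;
- for every class $c$, a reflexive and transitive relation $\preceq_c$ on $\{p:\rho_c^p>0\}$.

A network *conforms* to the template if it is per-class feed-forward and there is a map $\pi:\mathcal V\to\mathcal P$ such that, for all $v$ and $c$,

$$Q^v_c=Q^{\pi(v)}_c,\qquad r^v_c\le\rho^{\pi(v)}_cR^v,$$

and $\pi(v)\preceq_c\pi(v')$ for every edge $(v,v')$ of $\mathcal G_c$.

Every per-class feed-forward network with utilization at most $1$ conforms to its *own template*. There, $\mathcal P=\mathcal V$, $\rho^v_c=r^v_c/R^v$, and $\preceq_c$ is reachability in $\mathcal G_c$.

A *queue* of the template is a pair $(c,p)$ with $\rho^p_c>0$. It is *downstream* of $(c,p')$ if $p'\preceq_c p$. For a set $U$ of queues, let $U_p=\{c:(c,p)\in U\}$. When $U_p\neq\emptyset$, let

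$$\lambda_p(U)=\frac{1-\sum_{j\notin U_p}\rho^p_j}{\sum_{j\in U_p}Q^p_j}>0 .\tag{3}$$

A queue $(c,p)\in U$ is *overloaded in $U$* if $\rho_c^p>Q^p_c\lambda_p(U)$. Informally, its budget exceeds the rate it obtains when the classes in $U_p$ are all backlogged and the others send at their budgets.

Let $U^0$ be the set of all queues, and let

$$U^{k+1}=\{\text{queues downstream of a queue that is overloaded in }U^k\}.$$

Every $U^k$ is closed under moving downstream, so $U^{k+1}\subseteq U^k$. The sequence is therefore constant after at most $|U^0|$ steps. Its limit $K$ is the *core*.

### B. A Necessary and Sufficient Criterion

**Theorem 1 (Stability Outside the Core).** *If class $c$ has no queue in the core of a template, then it is stable in every network that conforms to the template.*

**Theorem 2 (Instability of the Core).** *Assume that the core of a template is not empty, and let $\ell\ge0$. There is a conforming network with the following properties.*

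1. *All ports have the same constant rate, and all packets have the same size.*
2. *Every $\mathcal G_c$ is a disjoint union of directed paths.*
3. *There is a trajectory in which every class $c$ with a queue in the core satisfies $\liminf_{t\to\infty}Z_c(t)/t>0$, where $Z_c(t)$ is the number of class-$c$ packets in the network.*

*In particular, none of these classes is stable.*

The proofs are in Sections VI-A and VI-B.

### C. The Utilization Threshold

**Theorem 3 (Exact Threshold for Common Quanta).** *Assume that all ports use the quanta $Q_1\ge\dots\ge Q_n$. Let $0<u\le1$ and*

$$u_k=\min_{1\le j\le k}\frac{Q_j}{Q_j+Q_{j+1}+\dots+Q_n}.\tag{4}$$

1. *If $u\le u_k$, then class $k$ is stable in every per-class feed-forward network with utilization at most $u$.*
2. *If $u>u_k$, then there is a network with utilization below $u$, and a trajectory, in which the backlog of class $k$ grows linearly in time. In this network every class is a tandem, all ports have the same constant rate, all packets have the same size, and every flow has a burst of one packet.*

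The proof is in Section VI-C.

### D. Two Consequences

**Corollary 1 (Meaning of Infinite TFA-DRR Bounds).** *Let $\mathcal N$ be per-class feed-forward with utilization at most $1$. TFA-DRR, as specified in Section III-B, returns finite delay bounds for all flows of class $c$ if and only if class $c$ is stable in every network that conforms to the own template of $\mathcal N$.*

Thus a method that certifies $\mathcal N$ where this version of TFA-DRR fails must use information that the template omits, such as path lengths or ratios of link rates.

**Corollary 2 (Stability at Full Utilization).** *Consider a per-class feed-forward network with utilization at most $1$ and the same quanta at all ports. All classes are stable in each of the following cases.*

1. *For every class $c$ and every edge $(v,v')$ of $\mathcal G_c$, $r_c^v\le r_c^{v'}$. This holds if every class is a sink tree, that is, a tree whose flows all end at the root.*
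2. *There are budgets $\rho_c$ with $\sum_c\rho_c\le1$ such that $r^v_c\le\rho_cR^v$ at every port.*

In the second case the budgets need not be related to the quanta. Both corollaries are proved in Section VI-D.

## V. The Unstable Network

### A. Overview

We first describe the mechanism informally, for two classes with equal quanta. Time is divided into windows of geometrically growing length.

A *heavy* flow, of rate slightly above $1/2$, crosses $H$ ports. During the first window, a burst of the other class takes half of the first port. During the second window, another burst takes half of the second port, and so on. The heavy flow is thus held to rate $1/2$ for $H$ windows, and it falls behind its source by a fixed fraction of that time.

When the heavy source stops, a *light* flow of the same class sends packets that queue behind the heavy ones. If $H$ is large, the light flow accumulates enough data to take half a link for a whole window, however small its rate. It is released as a burst when the last heavy packet leaves.

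Producing this burst required $H$ earlier bursts. But the new burst keeps rate $1/2$ wherever it goes, so it can slow down $H$ heavy flows at once. The process sustains itself while the windows grow. One extra port per light flow, the *latch*, prevents packet-level timing errors from accumulating.

### B. Parameters

Choose units so that packets have size $1$ and ports have rate $1$. Let $O$ be the set of queues that are overloaded in $K$. For $q=(c,p)\in O$, define the shares

$$g^q_j=\begin{cases}Q^p_j\lambda_p(K)&\text{if } j\in K_p,\\ \rho^p_j&\text{if } j\notin K_p.\end{cases}$$

By (3), $\sum_jg^q_j=1$. Write $g_q=g^q_c$, so that $g_q<\rho^p_c$. Let $g_{\min}$ and $g_{\max}$ be the smallest and largest positive shares, over all $q$ and $j$.

Choose $r>0$ so small that, for every $q=(c,p)\in O$,

$$h_q:=\rho^p_c-r>g_q,\qquad 2r\le\rho_c^p,\qquad r\le\rho^p_j\ \text{ for all }j\in K_p .$$

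Let $\eta=\min_{q\in O}(1-g_q/h_q)>0$. Choose an integer $H\ge3$ with $r\eta H>g_{\max}$, and let $M=2H+1$. Since $(1-\theta^{-H})/(\theta-1)\to H$ as $\theta\to1$, we can choose $\theta>1$ with

$$g_{\max}(\theta-1)\le r\eta\,(1-\theta^{-H}).\tag{5}$$

Every queue of $K$ is downstream of a queue of $O$, because $K$ is a fixed point of the iteration. For $q=(c,p)\in O$ and $j\in K_p\setminus\{c\}$, fix a queue $\mathrm{up}(q,j)=(j,p')\in O$ with $p'\preceq_jp$.

### C. Ports and Flows

The network is made of *lines*. Each line has a *kind* in $O$ and a *phase*, which is an integer modulo $M$. For every phase we create:

- for each $q=(c,p)\in O$ and each $j\in K_p\setminus\{c\}$, one line of kind $\mathrm{up}(q,j)$ with *target* $q$;
- for each element of $O$ that is not yet the kind of a line, one line of this kind without a target.

A line of kind $q'=(j,p')$ and phase $i$ owns $H$ ports $v_1,\dots,v_H$ with profile $p'$. Port $v_a$ is given kind $q'$ and phase $i-H+a-1$. The line has a **heavy flow** of class $j$, with rate $h_{q'}$ and path $v_1,\dots,v_H$.

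Let $\Pi(q,i)$ be the list of all ports of kind $q$ and phase $i$, in any fixed order. If the line above has target $q$, it also has:

- a *latch* $v_{H+1}$, which is a port with profile $p'$ and with no kind or phase;
- a **light flow** of class $j$ and rate $r$, whose path is $v_1,\dots,v_{H+1}$ followed by $\Pi(q,i)$;
- a **latch flow** of class $j$ and rate $r$, which uses only $v_{H+1}$.

Finally, at every port of kind $(c,p)$, each class $j\notin K_p$ with $\rho^p_j>0$ has a one-hop **background flow** of rate $\rho_j^p$.

We check that this network conforms to the template. At a port of kind $q=(c,p)$, class $c$ has rate at most $h_q+r=\rho^p_c$. Every other class of $K_p$ has exactly one light flow there, and the remaining classes have only background flows. A latch carries rate $2r$ in a single class. Hence all budgets are respected.

The class-$j$ queue of a port is used by at most one line or one background flow. Hence $\mathcal G_j$ is a disjoint union of directed paths. The profile can change only on the edge that leaves a latch, where it goes from $p'$ to $p$ with $p'\preceq_jp$.

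### D. Timetable of the Sources

The background flows will have burst $1$. Lemma 1 below then gives a constant $C_0$, which depends only on the template, with the following property.

**(S)** *At every port of kind $q=(c,p)$, background packets have delay at most $C_0$, and every class $j\in K_p$ is offered the strict service curve $\beta_{g^q_j,C_0}$.*

Let $\Lambda$ be the largest number of ports on the path of a flow, and let

$$\Delta=C_0+\ell+1/g_{\min},\qquad C_1=\Lambda\Delta .$$

Choose an integer

$$E>(H+1)(C_1+n)/g_{\min}.\tag{6}$$

For $i\in\mathbb Z$, let $t_i=\tau\theta^i$ and $w_i=t_{i+1}-t_i$, where $\tau$ is so large that $w_{-1}\ge E/r$. Let $t'_i=t_i-\eta(t_i-t_{i-H})$.

For every integer $i\ge0$, the following packets form *generation $i$*.

- **(G1)** At each port of kind $q$ and phase $i$, the background flow of class $j$ emits $\lfloor g^q_j(w_i-C_1)\rfloor$ packets. They are spaced by $1/g_j^q$, starting at $t_i$.
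- **(G2)** If $i\ge H$, the heavy flow of each line of kind $q'$ and phase $i$ emits $\lfloor g_{q'}(t_i-t_{i-H}-C_1)\rfloor$ packets. They are spaced by $1/h_{q'}$, starting at $t_{i-H}$.
- **(G3)** The light flow of each line of class $j$, target $q$ and phase $i$ emits $\lfloor g^q_j(w_i-C_1)\rfloor$ packets. If $i\ge H$, they are spaced by $1/r$, starting at $t'_i$. If $i<H$, they are all emitted at $t_i$.
- **(G4)** The latch flow of each such line emits $E$ packets at $t_i-E$.

By the choice of $\eta$, the emissions (G2) end before $t_i'$. By (5), the emissions (G3) end by $t_i$. All emissions of generation $i$ lie in $[t_{i-H},t_{i+1}]$.

A flow emits only in generations that are congruent modulo $M$. Between generations $i$ and $i+M$ it is silent for at least $t_{i+M-H}-t_{i+1}\ge E/r$, which exceeds every spacing above. The sources therefore respect token buckets with the stated rates. The bursts are $1$ for background and heavy flows, $E$ for latch flows, and $w_H+1$ for light flows.

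## VI. Proofs

### A. Proof of Theorem 1

We start with a single port. The argument is the feasible-ordering argument of [7].

**Lemma 1.** *Let $v$ be a port of a conforming network, with profile $p$ and rate $R$, and let $k\ge0$. Assume that every class $j\notin U^k_p$ has arrival curve $\gamma_{\rho^p_jR,\sigma}$ at $v$. Then there is a constant $C$, which depends only on the template, $R$, $T^v$, $L$ and $\sigma$, such that:*

*(a) every class outside $U_p^k$ has delay at most $C$ at $v$;*

*(b) every class $c\in U^k_p$ is offered a rate-latency strict service curve with rate $Q^p_c\lambda_p(U^k)R$ and latency $C$.*

*Proof.* We use induction on $k$. For $k=0$, the classes outside $U^0_p$ have no flow at $v$, so (a) holds.

For $k\ge1$, the assumption implies the same assumption for $k-1$. Hence the classes outside $U_p^{k-1}$ have bounded delay. If $j\in U^{k-1}_p\setminus U^k_p$, then $(j,p)$ is not overloaded in $U^{k-1}$. By (b) for $k-1$, its service rate is at least $\rho^p_jR$, so its delay is bounded too. This proves (a).

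We now derive (b) from (a), for any $k$. By (a), there is a constant $\sigma'$ with $D_j(s,t)\le\rho^p_jR(t-s)+\sigma'$ for all $j\notin U^k_p$. Let $c\in U_p^k$ be backlogged throughout $(s,t)$. The aggregate service curve and (1) give

$$R(t-s-T^v)\le\sum_{j\notin U^k_p}\rho^p_jR(t-s)+n\sigma'+\Big(\frac{D_c(s,t)}{Q^p_c}+\kappa\Big)\sum_{j\in U^k_p}Q^p_j .$$

Solving for $D_c(s,t)$ gives (b). ∎

Now consider a conforming network. We show by induction on $k$ that class $c$ has bounded delay at $v$ whenever $(c,\pi(v))\notin U^k$. For $k=0$, no packet is concerned.

Assume the claim for $k$. Since $U^k$ is closed downstream, a class-$j$ flow that reaches a port $v$ with $(j,\pi(v))\notin U^k$ has only crossed queues outside $U^k$. Its delay so far is bounded. The assumption of Lemma 1 therefore holds at every port, for some $\sigma$.

Fix $c$, and take the ports $v$ of $\mathcal G_c$ with $(c,\pi(v))\in U^k\setminus U^{k+1}$ in a topological order. The class-$c$ queues upstream of $v$ are outside $U^{k+1}$, and their delays are already bounded. Hence class $c$ has a token-bucket arrival curve at $v$, with rate at most $\rho_c^{\pi(v)}R^v$. The queue is not overloaded in $U^k$, so Lemma 1(b) gives it at least this service rate. Its delay is bounded.

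This completes the induction. Taking $U^k=K$ proves the theorem. ∎

### B. Proof of Theorem 2

Conformity and items 1 and 2 were checked in Section V-C. For item 3, we show that no packet is late (Lemma 3) and that no light packet is early (Lemma 4).

**Lemma 2.** *Consider a FIFO queue with unit packets and strict service curve $\beta_{g,C_0}$. Assume that packets $1,\dots,m$ enter it consecutively, that packet $1$ finds it empty, and that each packet $x$ arrives by time $s+x/g$. Then packet $x$ leaves by time $s+(x+1)/g+C_0$.*

*Proof.* Let $d$ be the departure time of packet $x$. Let $y\le x$ be the last packet that finds the queue empty, and let $a_y$ be its arrival time. The queue is backlogged in $(a_y,d)$ and serves exactly $x-y+1$ packets in this interval. Hence $x-y+1\ge g(d-a_y-C_0)$. The claim follows from $a_y\le s+y/g$. ∎

Including the delay $\ell$, each application of Lemma 2 thus adds at most $\Delta$ to a deadline.

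**Lemma 3 (No Packet Is Late).** *For every $i\ge0$:*

*(a) the heavy packets of generation $i$ have left the network by $t_i$;*

*(b) at every port of kind $q=(c,p)$ and phase $i$, and for every $j\ne c$, the $x$-th class-$j$ packet of generation $i$ leaves by $t_i+x/g^q_j+C_1$;*

*(c) all packets of generation $i$ have left the network by $t_{i+1}$.*

*Proof.* We use induction on $i$. By (c), the generations up to $i-M$ have left by $t_{i-M+1}\le t_{i-H}$. Hence the class queues used by a line of phase $i$ are empty when its generation $i$ starts.

*Proof of (a).* Consider a line of kind $q'$ and phase $i$. Its light packets of generation $i$, and all its later generations, are emitted after its heavy packets of generation $i$. By FIFO, these heavy packets enter their class queue consecutively at each of $v_1,\dots,v_H$. The $x$-th one is emitted by $t_{i-H}+x/g_{q'}$. By (S) and Lemma 2, it leaves $v_H$ by $t_{i-H}+x/g_{q'}+H\Delta$. This is at most $t_i$, by (G2).

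*Proof of (b).* For background packets, the claim follows from (G1) and (S). Otherwise, the packets belong to the light flow of a line of phase $i$ with target $q$.

We claim that during $[t_i+1,t_{i+1})$, the ports $v_1,\dots,v_{H+1}$ of this line contain only its light packets of generation $i$. There are three other sources of packets to exclude.

- *Other heavy or light packets of the line.* Earlier generations have left, and so have the heavy packets of generation $i$, by (a). Later generations are not emitted before $t_{i+M-H}\ge t_{i+1}$.
- *Packets at $v_a$, $a\le H$, that do not belong to the line.* Their generations are congruent modulo $M$ to $k=i-H+a-1$, and $i-H\le k\le i-1$. The generations up to $k$ have left by $t_{k+1}\le t_i$, by induction. The generations from $k+M$ on are not emitted before $t_{k+M-H}\ge t_{i+1}$.
- *Latch packets.* As in the first item, only generation $i$ matters. Light packets reach the latch from $v_H$, so they arrive at least one time unit apart. At time $t_i-E$, at most one unit of work is therefore ahead of the $E$ latch packets. These leave by $t_i+1$.

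This proves the claim. Next, we show by induction on $x$ and $a$ that the $x$-th light packet leaves $v_a$ by

$$t_i+1+x+(a-1)(1+\ell),\qquad 1\le a\le H+1 .$$

Let $T=t_i+x+(a-1)(1+\ell)$. Since $1\le x\le w_i-C_1$ and $H(1+\ell)<C_1$, we have $t_i+1\le T<t_{i+1}$. All the light packets are emitted by $t_i$. Together with the induction hypothesis, this shows that by time $T$ packet $x$ has reached $v_a$ and packet $x-1$ has left it. By the claim, nothing else competes at time $T$. So the transmission of packet $x$ starts by $T$, as required.

Packet $x$ therefore reaches the first port of $\Pi(q,i)$ by

$$t_i+x+(H+1)(1+\ell)\le t_i+x/g^q_j+(H+1)\Delta .$$

At the ports of $\Pi(q,i)$, the light flow is alone in its class. Applying (S) and Lemma 2 at each of them proves (b), because the whole path has at most $\Lambda$ ports.

*Proof of (c).* Background and light packets have index $x\le g^q_j(w_i-C_1)$, so by (b) they leave by $t_{i+1}$. Heavy and latch packets leave by $t_i+1\le t_{i+1}$. ∎

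**Lemma 4 (No Light Packet Is Early).** *For every $i\ge0$:*

*(a) If $i\ge H$, consider a line of kind $q$ and phase $i$. Let $X_a(t)$ be the amount of its generation-$i$ data that $v_a$ has transmitted by time $t$. Then*

$$X_H(t)\le g_q(t-t_{i-H})+H(C_1+n)\qquad\text{for } t_{i-H}\le t\le t_i.\tag{7}$$

*(b) No light packet of generation $i$ leaves its latch before $t_i$.*

*Proof.* For $i<H$, (b) follows from (G3). Let $i\ge H$, and assume (b) for all earlier generations. Write $q=(c,p)$.

Fix $a\le H$, and let $k=i-H+a-1$, so that $0\le k<i$ and $v_a$ has phase $k$. Let $0\le y\le w_k$.

Consider a class $j\ne c$. Generation $k$ contains $\lfloor g^q_j(w_k-C_1)\rfloor$ packets of this class that cross $v_a$. By Lemma 3(b), at least $g^q_j(y-C_1)-1$ of them have left $v_a$ by $t_k+y$. None of them arrives before $t_k$, by (G1) or by (b) for generation $k$.

Since the shares sum to $1$, the classes other than $c$ occupy $v_a$ for at least $(1-g_q)(y-C_1)-n$ time units of $[t_k,t_k+y]$. Hence

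$$X_a(t_k+y)\le X_a(t_k)+g_qy+C_1+n .$$

We also have $X_1(t_{i-H})=0$, and $X_a\le X_{a-1}$ for $a\ge2$. Induction on $a$ gives

$$X_a(t)\le g_q(t-t_{i-H})+a(C_1+n)\qquad\text{for }t_k\le t\le t_{k+1}.$$

These intervals cover $[t_{i-H},t_i]$, and $X_H\le X_a$. This proves (7).

Now apply (7) at time $t_i-E$. By (6),

$$X_H(t_i-E)<g_q(t_i-t_{i-H})-C_1-n\le\big\lfloor g_q(t_i-t_{i-H}-C_1)\big\rfloor .$$

So some heavy packet of generation $i$ has not left $v_H$ by $t_i-E$. If the line has a light flow, its generation-$i$ packets follow the heavy ones. They thus reach the latch after $t_i-E$ and queue behind the $E$ latch packets. These cannot all be transmitted before $t_i$, which proves (b). ∎

We can now prove item 3. A class $c$ with a queue in $K$ has a queue $q$ in $O$, and there is a line of kind $q$ in every phase. Let $t\in[t_{i-2},t_{i-1}]$ with $i\ge H$, and consider such a line of phase $i$. By time $t$, its heavy flow has emitted at least

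$$\min\big\{h_q(t-t_{i-H}),\ g_q(t_i-t_{i-H})-C_1-1\big\}$$

packets of generation $i$. Subtract (7). Since $H\ge3$, we have $t-t_{i-H}\ge w_{i-3}$, and also $t_i-t\ge w_{i-1}$. Therefore

$$Z_c(t)\ge\min\big\{(h_q-g_q)\,w_{i-3},\ g_q\,w_{i-1}\big\}-(H+1)(C_1+n).$$

Both $w_{i-3}$ and $w_{i-1}$ are fixed positive multiples of $t_i$, and $t_i\ge t$. Hence $\liminf_{t\to\infty} Z_c(t)/t>0$.

With token-bucket sources, bounded delay implies bounded backlog. So class $c$ is not stable. ∎

*Remark.* The graphs above can be realized by switches and links. Insert an extra port on every edge $(v,v')$, with the profile of $v$. Place each original port in a device of its own, followed by a device that holds its extra ports. Packets reach an extra port at least one time unit apart, so they never wait there. The only effect is to replace $\ell$ by $2\ell+1$, and Theorem 2 holds for every $\ell$.

### C. Proof of Theorem 3

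*Item 1.* Let $K$ be the core of the network's own template. Suppose that class $k$ has a queue in $K$, and let $j\le k$ be the smallest class that has one. Then some queue $(j,p)$ is overloaded in $K$, and $K_p\subseteq\{j,\dots,n\}$. Let

$$\omega=\frac{Q_j}{\sum_{c\in K_p}Q_c},\qquad z=\sum_{c\notin K_p}\rho^p_c .$$

By (4), $u\le\omega\le1$. Hence

$$\rho^p_j\le u-z\le\omega(1-z)=Q_j\lambda_p(K),$$

so $(j,p)$ is not overloaded, a contradiction. Theorem 1 now applies.

*Item 2.* Choose $j\le k$ such that $u>Q_j/\sum_{c\in S}Q_c$, where $S=\{j,\dots,n\}$. Choose $\varepsilon>0$ such that $u-|S|\varepsilon$ still exceeds this ratio.

For each $c\in S$, define a profile $p_c$ with the given quanta. Its budgets are $u-|S|\varepsilon$ for class $c$, $\varepsilon$ for the other classes of $S$, and $0$ outside $S$. For every class of $S$, let all profiles be related to each other.

Since $Q_c\le Q_j$ for $c\in S$, every queue $(c,p_c)$ is overloaded in $U^0$. Hence $K=U^0$. Theorem 2 gives a network with utilization at most $u-\varepsilon$ in which the backlog of class $k$ grows linearly. We modify it in two ways, neither of which changes the trajectory.

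First, for each class we add one flow of very small rate and burst $1$ that never emits. Its path runs through the paths of $\mathcal G_c$ one after the other, or through a single port if the class has no flow. Every class is now a tandem.

Second, consider a flow with burst $b_f>1$. Any $N+1$ consecutive packets of this flow span a time of at least $(N+1-b_f)/r_f$. Deal its packets cyclically among $N$ flows with the same path. For $N>b_f$, each new flow has burst $1$ and rate $r_f/(N+1-b_f)$. Their total rate tends to $r_f$ as $N\to\infty$.

For small added rates and large $N$, the utilization stays below $u$. ∎

### D. Proofs of Corollaries 1 and 2

*Corollary 1.* Let $K$ be the core of the own template of $\mathcal N$. By Theorems 1 and 2, it suffices to show that TFA-DRR returns an infinite delay bound exactly for the queues of $K$.

The inductions in Section VI-A use only the service rates (2), with $\bar J$ the complement of $U^k_p$, after the classes of $\bar J$ have obtained finite bounds. The same inductions therefore show that TFA-DRR obtains finite bounds outside $K$.

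For the converse, fix a port $p$ with $K_p\ne\emptyset$, and write $\lambda=\lambda_p(K)$. By (3), removing classes that are not overloaded does not decrease $\lambda_p$. Hence $\lambda_p(U^k)\le\lambda$ for all $k$, and $\rho^p_j\le Q^p_j\lambda$ for all $j\notin K_p$. For any $\bar J$ disjoint from $K_p$, it follows that

$$1-\sum_{j\in\bar J}\rho^p_j=\lambda\sum_{j\in K_p}Q^p_j+\sum_{j\notin K_p\cup\bar J}\rho^p_j\le\lambda\sum_{j\notin\bar J}Q^p_j .$$

So for such $\bar J$, the rate (2) of a class $c\in K_p$ is at most $Q^p_c\lambda R^p$.

Initially, no queue of $K$ has a finite output burstiness bound. While this remains true, only sets $\bar J$ disjoint from $K_p$ give finite latencies. Each queue that is overloaded in $K$ then has a service rate below its arrival rate, so its delay and output burstiness bounds are infinite. TFA propagates these infinite bounds to all downstream queues, that is, to all of $K$. The property is thus preserved by every step. ∎

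*Corollary 2.* In case 1, use the own template and give queue $(c,v)$ the value $r^v_c/Q_c$. In case 2, use the template with a single profile and give its queues the values $\rho_c/Q_c$. In both cases, values do not decrease downstream.

Suppose that $K\ne\emptyset$. A queue of smallest value in $K$ is downstream of an overloaded queue $(c,p)$, which then also has smallest value. So for every $j\in K_p$,

$$\rho^p_j/Q_j\ge\rho^p_c/Q_c>\lambda_p(K).$$

Multiplying by $Q_j$, summing over $K_p$ and using (3) gives $\sum_j\rho^p_j>1$, a contradiction. Hence $K=\emptyset$, and Theorem 1 applies. ∎

## VII. Numerical Evaluation

All values in this section come from the formulas above. Table I gives the threshold $u_n$, up to which all classes are guaranteed to be stable.

**Table I. Utilization thresholds**

| Quanta | $u_n$ |
|---|---|
| 2 equal quanta | 50% |
| 8 equal quanta | 12.5% |
| 3070, 1535, 1535 (case study of [4]) | 50% |
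| 4 : 2 : 1 | 57.1% |
| 90 : 9 : 1 | 90% |

The industrial network of [4] is reported there to be stable at all utilizations below 100%. Theorem 3 shows that this depends on its particular routes and loads. With the same quanta, making every class feed-forward guarantees stability only up to 50%.

A high threshold requires very unequal quanta. If $u_n\ge u$ with $u<1$, then each tail sum $Q_{j+1}+\dots+Q_n$ is at most $1-u$ times the previous one, and $Q_1\ge u\sum_jQ_j$. Hence

$$Q_1/Q_n\ge u/(1-u)^{n-1}.$$

For eight classes and $u=90\%$, the ratio is at least $9\cdot10^6$.

Table II gives the size of the network of Section V for two classes with equal quanta and utilization $u=1/2+\delta$. We use the budgets $1/2+3\delta/4$ and $\delta/4$, with $r=\delta/4$. The condition on $H$ becomes $H>2(1+\delta)/\delta^2$. The network has $2(2H+1)(H+1)$ ports, and its longest flow crosses $2H+1$ of them. We have not tried to minimize these sizes.

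**Table II. Unstable networks with two classes and equal quanta**

| Utilization | $H$ | Longest flow | Ports |
|---|---|---|---|
| 90% | 18 | 37 | 1,406 |
| 75% | 41 | 83 | 6,972 |
| 60% | 221 | 443 | 196,692 |

## VIII. Conclusion

The dependency loops that DRR creates between classes can make a network unstable even when every class is a tandem. For feed-forward classes with token-bucket sources, we determined exactly which templates guarantee stability. For common quanta, this gives the utilization threshold of every class in closed form. Theorems 1–3 also hold for any other work-conserving packet scheduler that is FIFO per class and satisfies (1).

The results concern families of networks and do not decide the stability of a given network whose core is non-empty. The unstable examples use long paths and sources that pause. It remains open whether the thresholds are the same for strictly periodic sources, and how they change when path lengths are bounded.
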